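# Errors of on-line Confidence Machines cannot be foreseen far ahead

Claude

*Autonomous unpublished manuscript*

**Abstract**

The errors of a randomised Transductive Confidence Machine at the confidence level $1-\delta$ are independent Bernoulli trials, yet an observer who has seen the data may be almost certain of the next one. We ask how long this advantage lasts. Suppose the observer must select trial $n$ at least $h_n$ trials in advance, with $h_n$ non-decreasing. We show that the attainable error frequencies on the selected trials are exactly those whose Kullback–Leibler divergence from $\delta$ is at most $\limsup(\ln n)/h_n$. In particular, all machines are well-calibrated on all such subsequences if and only if $h_n/\ln n\to\infty$. We also show that the first $m$ examples carry at most $\frac12\ln m+O(1)$ nats of information about the entire infinite sequence of later errors, and that the factor $\frac12$ cannot be lowered in general. The upper bounds assume only exchangeability.

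## 1 Introduction

Vovk [13] proved that a randomised Transductive Confidence Machine (rTCM, now called a smoothed full conformal predictor) errs with probability $\delta$ at each trial, independently of its earlier errors. He also warned that this says nothing about the error probability given the earlier *examples*. Bian and Barber [1] showed that the latter can be almost 1 with probability close to $\delta$. Positive results about it have since relied on stability of the underlying algorithm [11] or on changing the predictor [2].

Thus old errors are useless for predicting new ones, whereas old data can be decisive. This paper asks how quickly the data go stale. If an observer knows the machine, the distribution, and every example up to trial $n-h$, what can he say about the error at trial $n$?

One might expect his knowledge to be useful until $h$ is comparable with $n$, since until then he knows nearly all of the machine's training set. In fact it fades at a rate that does not depend on $n$. We determine this rate for a single trial (§3), for a selected subsequence of trials (§4), and for all future trials together (§5).

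The main result is Theorem 3. It says exactly how much notice is needed for Confidence Machines to be well-calibrated in Dawid's sense [4], which requires the correct error frequency on subsequences chosen by looking at the data. Proofs are in the Appendix.

## 2 Confidence Machines and their observers

Examples $z_i=(x_i,y_i)\in\mathbf Z$ are generated by an exchangeable distribution $P$ in $\mathbf Z^\infty$. The random numbers $\tau_1,\tau_2,\dots$ are uniform in $[0,1]$ and independent of each other and of the examples. We write $\mathbb P$ and $\mathbb E$ for the joint probability and expectation. Fix $\delta\in(0,1)$ and put
$$v:=\delta(1-\delta),\qquad D(q):=q\ln\frac q\delta+(1-q)\ln\frac{1-q}{1-\delta}\quad(0\le q\le1).$$

An *individual strangeness measure* is a family of measurable maps $A_n:(z_1,\dots,z_n)\mapsto(\alpha_{n,1},\dots,\alpha_{n,n})\in\mathbb R^n$ that commute with permutations. Define the *weights*
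$$w_{n,i}:=\left[\frac{n\delta-\#\{j\le n\mid\alpha_{n,j}>\alpha_{n,i}\}}{\#\{j\le n\mid\alpha_{n,j}=\alpha_{n,i}\}}\right]_0^1,\tag{1}$$
where $[\,\cdot\,]_0^1$ is truncation to $[0,1]$. The weights commute with permutations, and $\sum_{i\le n}w_{n,i}=n\delta$.

At trial $n$ the rTCM excludes a candidate label from its predictive region if $\tau_n\ge1-w_{n,n}$, the weight being computed with that candidate in place of $y_n$. Its error indicator is therefore
$$e_n:=\mathbb I\{\tau_n\ge1-w_{n,n}\}.$$
By [13, Theorem 2], $(e_1,e_2,\dots)$ has the distribution $B_\delta^\infty$ of independent Bernoulli trials with parameter $\delta$.

The observer's knowledge after trial $m$ is the σ-algebra
$$\mathcal F_m:=\sigma(z_1,\tau_1,\dots,z_m,\tau_m).$$
The machine itself always receives each label immediately after predicting it.

## 3 Foreseeing one error

For $1\le h\le n$ let
$$\pi_{n,h}:=\mathbb P(e_n=1\mid\mathcal F_{n-h}).$$
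The case $h=1$ is the usual training-conditional error probability.

**Theorem 1** *For any rTCM and any exchangeable $P$, we have $\mathbb E(\pi_{n,h}-\delta)^2\le v/h$ and*
$$\mathbb P\{\pi_{n,h}\ge q\}\le e^{-hD(q)}\quad(q\ge\delta),\qquad \mathbb P\{\pi_{n,h}\le q\}\le e^{-hD(q)}\quad(q\le\delta).$$

Perfect foresight corresponds to variance $v$, so it is already impossible two trials ahead.

For $h\ll n$ the bound may look wasteful. With a fixed continuous strangeness score and i.i.d. examples, the deviations of $\pi_{n,h}$ from $\delta$ are of order $n^{-1/2}$, not $h^{-1/2}$. To attain the bound, a machine would have to recognise the $h$ most recent examples in an unordered bag of $n$ as efficiently as information theory permits. This turns out to be possible.

**Theorem 2** *Let $P=Q^\infty$ with $Q$ non-atomic, let $\delta<q<1$, and let $\epsilon>0$. There is $K$ such that, whenever $h\ge K$ and $n\ge Kh$, some rTCM satisfies*
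$$\mathbb P\{\pi_{n,h}\ge q\}\ge e^{-h(D(q)+\epsilon)}.$$
*The same holds for the event $\{\pi_{n,h}\le q\}$ when $0<q<\delta$.*

## 4 Calibration on selected trials

Let $(h_n)$ be a non-decreasing sequence of integers with $1\le h_n\le n$. A *selection rule with notice* $(h_n)$ is a sequence of random variables $s_n\in\{0,1\}$ such that $s_n$ is $\mathcal F_{n-h_n}$-measurable. The selected trials may be arbitrarily sparse or clustered. The error frequency on them is
$$\mathrm{Fr}_N:=\frac{\sum_{n\le N}s_ne_n}{\sum_{n\le N}s_n}.$$

**Theorem 3** *Let $c:=\limsup_{n\to\infty}(\ln n)/h_n\in[0,\infty]$.*

1. *For any rTCM, any exchangeable $P$, and any selection rule with notice $(h_n)$, almost surely on $\{\sum_ns_n=\infty\}$ every limit point $q$ of $\mathrm{Fr}_N$ satisfies $D(q)\le c$.*
2. *Let $P=Q^\infty$ with $Q$ non-atomic, and let $q\in[0,1]$ satisfy $D(q)\le c$. There exist an rTCM and a selection rule with notice $(h_n)$ such that, almost surely, $\sum_ns_n=\infty$ and $\mathrm{Fr}_N\to q$.*

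Call an rTCM *well-calibrated with notice* $(h_n)$ if, for every exchangeable $P$ and every selection rule with that notice, $\mathrm{Fr}_N\to\delta$ almost surely on $\{\sum_ns_n=\infty\}$.

**Corollary 1** *Suppose $\mathbf Z$ carries a non-atomic distribution. All rTCMs are well-calibrated with notice $(h_n)$ if and only if $h_n/\ln n\to\infty$.*

At the other extreme, if $h_n\le\log_{1/\delta}n$ infinitely often, the error frequency on the selected trials can be 1. Between the extremes the trade-off is exact. For example, to guarantee a frequency of at most 10% at the confidence level 95%, notice $h_n\sim49\ln n$ is enough and $h_n\sim48\ln n$ is not.

## 5 Foreseeing all errors

Weak knowledge about each of infinitely many errors might add up to a great deal. The training set might also reveal relations between errors without revealing any one of them. To account for both, consider the mutual information
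$$I_{m,h}:=I(\mathcal F_m;\,e_{m+h},e_{m+h+1},\dots),\qquad m,h\ge1.$$
It is the expected Kullback–Leibler divergence from $B_\delta^\infty$ of the conditional distribution of these errors given $\mathcal F_m$.

**Theorem 4** *For any rTCM and any exchangeable $P$,*
$$I_{m,h}\le\frac12\ln\left(1+\frac mh\right)+\frac2{v^2\sqrt h}\qquad\text{and}\qquad I_{m,h}\le\ln\left(1+\frac mh\right)+\frac3h.$$

The second bound does not involve $\delta$. It shows, for instance, that the 4649 training examples used in [13] carry fewer than 17 bits about all subsequent errors, whatever the strangeness measure.

The chain rule and Pinsker's inequality give a consequence for an observer who keeps the training set and afterwards watches only the errors.

**Corollary 2** *Almost surely, the conditional distribution of $(e_{m+1},e_{m+2},\dots)$ given $\mathcal F_m$ is absolutely continuous with respect to $B_\delta^\infty$. Moreover,*
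$$\sum_{n>m}\mathbb E\bigl(\mathbb P(e_n=1\mid\mathcal F_m,e_{m+1},\dots,e_{n-1})-\delta\bigr)^2\le\frac{\ln(m+1)+3}2.$$

The first bound of Theorem 4 is sharp in the following sense.

**Theorem 5** *Let the labels be independent, with $\mathbb P\{y_i=1\}=\delta$ and $\mathbb P\{y_i=0\}=1-\delta$.*

1. *For the strangeness measure $\alpha_{n,i}:=y_i$,*
$$I_{m,h}=\frac12\ln\left(1+\frac mh\right)+o(1)\qquad\text{as }m\to\infty,\ h/\sqrt m\to\infty,$$
*and $I_{m,1}\ge\frac14\ln m-O(1)$.*
2. *If $\delta=1/2$, then for each large $m$ some rTCM has $I_{m,1}\ge\frac12\ln m-\ln\ln m-O(1)$.*

So, once $h\gg\sqrt m$, no machine, however unstable, lets its errors carry appreciably more information about the training set than the machine that merely counts labels.

**Remark** Theorem 4 has no analogue for p-values, although they too are independent [13, Corollary 3]. Let the labels be independent and uniform in $[0,1]$, and let $\alpha_{n,i}:=y_i$. Then $\lceil np_n\rceil$ is the rank of $y_n$ from the top among $y_1,\dots,y_n$. From $p_{N+1},p_{N+2},\dots$ one can follow the rank of each order statistic of $y_1,\dots,y_N$, and so recover its value by the Glivenko–Cantelli theorem. These p-values thus confine $y_1$ to a finite set, and their mutual information with $y_1$ is infinite for every $N$.

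## 6 Inductive and deterministic machines

Theorems 1 and 4, part 1 of Theorem 3, and Corollary 2 also hold for the randomised Inductive Confidence Machines (rICMs) of [13], with any sequence of training trials. The one change needed is described after Lemma 1.

A deterministic TCM or ICM errs only when its randomised version does. It therefore inherits the bounds of Theorems 1 and 3 on deviations above $\delta$.

## 7 Relations to other approaches

### Training-conditional validity

Vovk [14] bounded the training-conditional error probability of ICM. For TCM, Bian and Barber [1] ruled out such bounds, using a strangeness measure driven by a modular sum over the examples. This is the case $h=1$ of our problem, and our lower bounds follow their idea of hiding information in a symmetric statistic.

Liang and Barber [11] obtained bounds under stability. They average over additional test examples and use stability to undo the addition. The short proof of Theorem 1 uses a similar average, but over examples that the on-line machine really receives, so no stability is needed.

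Cheng, Liang and Barber [2] prove assumption-free training-conditional validity at level $2\delta$ for a different predictor. Gui, Barber and Ma [6] and Liang, Ren and Chen [10] determine the trade-off between training-conditional and adversarial long-run validity. All these results concern the next error given the whole past. We know of no earlier counterpart to Theorems 2–5.

### Selection and delay

On-line selective conformal inference [12] adapts the calibration set to a known selection rule. Here the machine is unchanged and does not know the rule. In work on slow teachers [15] it is the machine whose information is delayed, while here it is the observer.

The formula in Theorem 3 has the form of the Erdős–Rényi law [5] for the most unusual window of logarithmic length in a Bernoulli sequence. There the window is found in hindsight, whereas here each trial is named in advance.

### Random coding

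The construction behind Theorems 2 and 3 uses the exponential race of Li and El Gamal [9]. Inequality (3) below is a form of the Poisson matching argument of Li and Anantharam [8]. What is specific to our problem is running the race on count vectors, with a distribution chosen so that old and recent examples are marked as strange at the rates $\delta$ and $q$, respectively.

## 8 Conclusion

Much of the independence theorem of [13] survives conditioning on the data:

- Seen from $h$ trials earlier, an error probability near $q$ arises with probability at most $e^{-hD(q)}$, and this exponent is exact.
- Superlogarithmic notice is necessary and sufficient for calibration on all selected subsequences.
- A training set carries only logarithmically much information about all future errors.

The machines in our lower bounds are artificial. They mark the limits of what exchangeability alone implies.

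Two questions remain open.

1. For $\delta\ne1/2$ we have only shown that the largest possible $I_{m,1}$ lies between $\frac14\ln m-O(1)$ and $\frac12\ln m+O(1)$. What is the correct factor?
2. What notice, if any, suffices when the observer receives the examples with a delay but the errors immediately?

## Appendix: Proofs

### Proof of Theorem 1

As in [13], we reverse time, but we permute only the examples that the observer has not seen. For $0\le m<n$, let $\mathcal H_{m,n}$ be the σ-algebra of events that do not depend on $\tau_n$ and are invariant under permutations of $z_{m+1},\dots,z_n$. Put
$$\theta_{m,n}:=\frac1{n-m}\sum_{i=m+1}^nw_{n,i}.$$

**Lemma 1** *Let $h:=n-m$.*

1. *$\mathcal F_m\subseteq\mathcal H_{m,n}$. The variables $e_{n'}$ ($n'>n$) and $\theta_{m,n'}$ ($n'\ge n$) are $\mathcal H_{m,n}$-measurable.*
2. *$\mathbb E(e_n\mid\mathcal H_{m,n})=\theta_{m,n}$.*
3. *For $n\ge2$, $\mathbb E(\theta_{m,n}-\delta)^2\le vm/(h(n-1))$.*
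4. *For continuous convex $f$, $\mathbb Ef(\theta_{m,n})\le\mathbb Ef(B/h)$, where $B$ is binomial with parameters $h$ and $\delta$.*

**Proof** Item 1 holds because the weights commute with permutations.

Integrating out $\tau_n$ replaces $e_n$ by $w_{n,n}$. For $E\in\mathcal H_{m,n}$ and $m<i\le n$, swapping $z_i$ and $z_n$ gives $\mathbb E(w_{n,n}\mathbb I_E)=\mathbb E(w_{n,i}\mathbb I_E)$. Averaging over $i$ proves item 2.

The vector $(w_{n,1},\dots,w_{n,n})$ is exchangeable. Given its bag of values, $\theta_{m,n}$ is therefore the mean of $h$ draws without replacement from $n$ numbers in $[0,1]$ with mean $\delta$. These numbers have variance at most $v$, so the usual finite-population formula gives item 3.

By [7, Theorem 4], the expectation of a continuous convex function of the sum does not decrease when the draws are made with replacement. By Jensen's inequality, it does not decrease when each draw $w$ is then replaced by an independent Bernoulli variable with mean $w$. This proves item 4. ∎

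Since $\pi_{n,h}=\mathbb E(\theta_{n-h,n}\mid\mathcal F_{n-h})$, Jensen's inequality extends item 4 to $\pi_{n,h}$. Taking $f(x)=(x-\delta)^2$ gives the variance bound. Taking $f(x)=e^{\lambda hx}$ and optimising Markov's inequality over $\lambda$ gives the tail bounds. This proves Theorem 1, and shows that the same tail bounds hold for $\theta_{n-h,n}$.

**Remark** For an rICM, let $l$ be the last training trial before $n$ (or 0 if there is none). The weights are defined by (1) within the block $l+1,\dots,n$ and sum to $(n-l)\delta$. In the definitions of $\mathcal H_{m,n}$ and $\theta_{m,n}$, replace $m$ by $\max(m,l)$. Items 1 and 2 persist, because later decision rules depend only on the bags of examples on which they are trained. If $m\le l$, then $\theta_{m,n}=\delta$. Otherwise we are sampling $h$ weights from a population of size at most $n$. In both cases items 3 and 4 hold.

### Proof of Theorem 2

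The idea is to attach to every bag a "centre" and to call an example strange if its cell contains more examples than the centre prescribes. Occasionally the centre is so firmly established that it will survive the next $h$ arrivals, and the observer can see when this happens. Each new arrival then raises the count of its own cell against a fixed benchmark, which makes it more likely to look strange.

**Lemma 2** *Let $P=Q^\infty$ with $Q$ non-atomic, $q\in(0,1)\setminus\{\delta\}$, and $\epsilon>0$. There is $K\ge2$ with the following property. For $h\ge K$ and $n\ge Kh$ there exist a random array $T$ independent of $(z_i,\tau_i)_{i\ge1}$, a strangeness measure $A_n$ determined by $T$, and an event $\Phi$ determined by $T,z_1,\dots,z_{n-h}$, such that*

1. *$\mathbb P(\Phi\mid(z_i,\tau_i)_{i\ge1})=1-e^{-a}$, where $a:=e^{-h(D(q)+\epsilon)}$;*
2. *$|\mathbb P(e_n=1\mid\Phi,\mathcal F_m)-q|\le\epsilon$ almost surely, for every $0\le m\le n/K$.*

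*Here $\mathbb P$ includes the randomness of $T$.*

**Proof** Changing the sign of the $\alpha$s and replacing $\delta$ by $1-\delta$ turns each weight $w$ into $1-w$. The divergence is unchanged if $q$ is also replaced by $1-q$. We may therefore assume $q>\delta$.

*The construction.* Define a probability distribution on $\mathbb Z$ by
$$\mu(t):=\begin{cases}(q-\delta)(\delta/q)^t&\text{if }t\ge0,\\(q-\delta)\left(\frac{1-q}{1-\delta}\right)^{-t}&\text{if }t<0.\end{cases}$$
Summing the geometric series gives $\mu\{t<0\}=1-q$ and
$$\mu\{t\ge0\}=q,\qquad\mu\{t\ge1\}=\delta.\tag{2}$$
The ratio $\mu(t)/\mu(t+1)$ equals $q/\delta$ for $t\ge0$ and $(1-q)/(1-\delta)$ for $t<0$. Its logarithm therefore has mean $D(q)$ under $\mu$.

Let $d:=h^3$ and let $\nu:=\mu^d$ be the product distribution on $\mathbb Z^d$. Let $T=(T_g)_{g\in\mathbb Z^d}$ consist of independent exponential variables with rate 1. For $b\in\mathbb Z^d$ put
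$$M(b):=\min_g\frac{T_g}{\nu(b-g)},$$
and let the *centre* $C(b)$ be the minimiser. The competing variables are independent and exponential, with rates summing to 1. Hence the minimiser almost surely exists and is unique, $M(b)$ is exponential with rate 1, and $b-C(b)$ has distribution $\nu$ and is independent of $M(b)$.

Given $M(b)$ and $C(b)$, the variables $T_g-M(b)\nu(b-g)$, $g\ne C(b)$, are independent and exponential with rate 1. For another $b'\in\mathbb Z^d$, the minimum of $T_g/\nu(b'-g)$ over $g\ne C(b)$ is then stochastically at least as large as an exponential variable with rate 1. Comparing it with the value of $T_g/\nu(b'-g)$ at $g=C(b)$ gives
$$\mathbb P\bigl(C(b')\ne C(b)\mid M(b),C(b)\bigr)\le M(b)\,\frac{\nu(b-C(b))}{\nu(b'-C(b))}.\tag{3}$$

Partition $\mathbf Z$ into $d$ cells of $Q$-probability $1/d$, and let $j(i)$ be the cell of $z_i$. Let $V,V'\in\mathbb Z^d$ be the cell counts of the first $n-h$ and the first $n$ examples, respectively. Define
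$$\alpha_{n,i}:=\mathbb I\{(V'-C(V'))_{j(i)}\ge1\},\qquad\Phi:=\{M(V)\le a\}.$$
For fixed $T$ this is an individual strangeness measure. Item 1 holds because $M(b)$ is exponential with rate 1 for every $b$.

*The centre survives.* Condition on $\Phi$ and $\mathcal F_m$, noting that $m\le n-h$. The cells $j(i)$, $i>m$, remain independent and uniform. The vector $X:=V-C(V)$ has distribution $\nu$ and is independent of them. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $h$, $n$, $m$ and the first $m$ examples.

With probability at least $1-h^2/d=1-o(1)$, the last $h$ examples lie in distinct cells. In that case, with $u:=V'-V$,
$$\ln\frac{\nu(X)}{\nu(X+u)}=\sum_{i=n-h+1}^n\ln\frac{\mu(X_{j(i)})}{\mu(X_{j(i)}+1)}$$
is a sum of $h$ i.i.d. bounded variables with mean $D(q)$. It is at most $h(D(q)+\epsilon/2)$ with probability $1-o(1)$, and then the right-hand side of (3), for $b=V$ and $b'=V'$, is at most $e^{-h\epsilon/2}$. So with probability $1-o(1)$,
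$$V'-C(V')=X+u\quad\text{and}\quad u_{j(n)}=1.\tag{4}$$
On this event, $\alpha_{n,n}=1$ exactly when $X_{j(n)}\ge0$. By (2), $\alpha_{n,n}=1$ with probability $q+o(1)$.

*The fraction of strange examples is close to $\delta$.* Put
$$\rho:=\frac1n\sum_{i\le n}\alpha_{n,i},\qquad\rho_0:=\frac1n\sum_{i\le n}\mathbb I\{X_{j(i)}\ge1\}.$$
Given the cells, $\rho_0$ has mean $\delta$ by (2), and variance at most $\sum_j(V'_j/n)^2$. Counting pairs of examples that share a cell shows that this sum has expectation at most $(m/n)^2+1/n+1/d=o(1)$.

On the event (4), $|\rho-\rho_0|$ is at most the fraction of examples lying in the cells of the last $h$ examples. This fraction has expectation at most $h/n+h/d=o(1)$. Hence $\rho\to\delta$ in probability.

By (1), $w_{n,n}=\min(1,\delta/\rho)$ if $\alpha_{n,n}=1$, and $w_{n,n}=\max(0,(\delta-\rho)/(1-\rho))$ otherwise. So $w_{n,n}-\alpha_{n,n}\to0$ in probability, and the error probability is $q+o(1)$. ∎

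To deduce Theorem 2 for $q>\delta$, choose $q'\in(q,1)$ with $D(q')\le D(q)+\epsilon/4$. Apply Lemma 2 to $q'$ and $\epsilon':=\min(\epsilon/4,(q'-q)/2)$, with $m=0$. The variable $\pi:=\mathbb P(e_n=1\mid T,\mathcal F_{n-h})$ satisfies $\mathbb E(\pi\mid\Phi)\ge q+\epsilon'$, and so $\mathbb P(\pi\ge q\mid\Phi)\ge\epsilon'$. Since $1-e^{-a}\ge a/2$, for large $h$ we have
$$\mathbb P\{\pi\ge q\}\ge\tfrac12\epsilon'e^{-h(D(q)+\epsilon/2)}\ge e^{-h(D(q)+\epsilon)}.$$
Some fixed value of $T$ does at least as well as this average. The case $q<\delta$ is symmetric.

### Proof of Theorem 3, part 1

The difficulty is that selection runs forward in time, while Lemma 1 runs backward. We go backward inside short blocks to dominate the errors by independent trials, and then go forward from block to block.

Assume $c<\infty$, since otherwise there is nothing to prove. Fix $q\in(\delta,1)$ with $D(q)>c$. It suffices to show that $\limsup_N\mathrm{Fr}_N\le q$ almost surely on $\{\sum_ns_n=\infty\}$. Letting $q$ range over the rationals then deals with limit points above $\delta$, and the same argument for $1-e_n$ deals with those below.

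Choose a positive integer $r$ and $\eta>0$ such that
$$r\eta D(q)>1,\qquad(r+1)\eta c<1.$$
Let $t_0:=2$, $t_{k+1}:=t_k+\lceil\eta\ln t_k\rceil$, and $J_k:=\{t_k+1,\dots,t_{k+1}\}$. For $n\in J_k$ with $k\ge r$, put $m(n):=t_{k-r}$ and $\theta_n:=\theta_{m(n),n}$. Then
$$(r\eta-o(1))\ln n\le n-m(n)\le((r+1)\eta+o(1))\ln n.$$
The upper bound shows that $n-m(n)\le h_n$ for large $n$. After discarding finitely many blocks, $s_n$ is therefore $\mathcal F_{m(n)}$-measurable. The lower bound and Lemma 1 give $\mathbb P\{\theta_n>q\}\le n^{-r\eta D(q)+o(1)}$, which is summable. Almost surely, then, $\theta_n\le q$ for all large $n$.

Introduce further independent uniform variables $\tau'_n$, regarding $\tau'_n$ as part of $\tau_n$ in all our σ-algebras. Put
$$e_n^*:=\begin{cases}\max\left(e_n,\ \mathbb I\left\{\tau'_n<\frac{q-\theta_n}{1-\theta_n}\right\}\right)&\text{if }\theta_n\le q,\\\mathbb I\{\tau'_n<q\}&\text{otherwise.}\end{cases}$$
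Then $e_n^*$ is $\mathcal F_n$-measurable, $\mathbb E(e_n^*\mid\mathcal H_{m(n),n})=q$, and almost surely $e_n\le e_n^*$ for all large $n$. For $n'>n$ in the same block, $e^*_{n'}$ is $\mathcal H_{m(n),n}$-measurable. Reading $J_k$ backward, we conclude that, given $\mathcal F_{t_{k-r}}$, the variables $e_n^*$, $n\in J_k$, are independent Bernoulli trials with parameter $q$.

Now restrict $k$ to one residue class modulo $r+1$. For $n\in J_k$ let $\mathcal A_n$ be generated by $\mathcal F_{t_{k-r}}$ and the $e_i^*$ with $i\in J_k$, $i<n$. These σ-algebras increase along the trials of the class, because its next block starts with $\mathcal F_{t_{k+1}}$. The variable $s_n$ is $\mathcal A_n$-measurable, $\mathbb E(e_n^*\mid\mathcal A_n)=q$, and $e_n^*$ is measurable with respect to the next σ-algebra.

The sums $\sum s_n(e_n^*-q)$ over the class therefore form a martingale with predictable quadratic variation $q(1-q)\sum s_n$. Almost surely, such a martingale converges if its variation stays bounded, and is of smaller order than its variation otherwise. Adding the $r+1$ classes gives
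$$\sum_{n\le N}s_ne_n\le(q+o(1))\sum_{n\le N}s_n+O(1),$$
as required.

### Proof of Theorem 3, part 2

If $q=\delta$, select every trial. Otherwise choose $q_k\to q$ strictly between $\delta$ and $q$, positive $\epsilon_k\to0$, and numbers $c_k$ with
$$D(q_k)+\epsilon_k<c_k<c.$$
Let $K_k$ be the constant of Lemma 2 for $q_k$ and $\epsilon_k$. We define stages $(N_{k-1},N_k]$ inductively, starting from $N_0:=0$.

Since $c_k<c$, there are arbitrarily large $N$ with $h_N\le H:=\lceil(\ln N)/c_k\rceil$. For $a:=e^{-H(D(q_k)+\epsilon_k)}$ we have $aN\to\infty$. We can therefore choose such an $N=N_k$ with
$$H\ge K_k,\qquad N/2\ge K_k\max(H,N_{k-1}),\qquad e^{-aN/2}\le2^{-k}.$$

At each trial $n\in(N/2,N]$ use Lemma 2 with $h=H$ and a new independent array, and call the resulting event $\Phi_n$. At the other trials of the stage use a constant strangeness measure. Select the first $n\in(N/2,N]$ for which $\Phi_n$ occurs, if there is one, and no other trial of the stage. For fixed arrays, $s_n$ depends only on $z_1,\dots,z_{n-H}$. Since $H\ge h_N\ge h_n$, this is a selection rule with notice $(h_n)$.

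Given all the examples and random numbers, the events $\Phi_n$ of the stage are independent, each with the constant probability $1-e^{-a}$. This has two consequences. First, the stage selects no trial with probability at most $2^{-k}$. Second, conditioning on the failure of the earlier events of the stage does not change the joint distribution of the examples, the random numbers, and the remaining arrays.

Let $\xi_k$ be the sum of $s_ne_n$ over stage $k$. Let $\mathcal B_k$ be generated by $\mathcal F_{N_k}$ and the arrays of the first $k$ stages. Item 2 of Lemma 2, with $m=N_{k-1}$, now gives
$$|\mathbb E(\xi_k\mid\mathcal B_{k-1})-q_k|\le\epsilon_k+2^{-k}.$$
By the strong law for bounded martingale differences, $(\xi_1+\dots+\xi_k)/k\to q$ almost surely. By the Borel–Cantelli lemma, almost surely all but finitely many stages select exactly one trial. Hence $\sum_ns_n=\infty$ and $\mathrm{Fr}_N\to q$ almost surely. By Fubini's theorem this remains true for almost every fixed choice of the arrays.

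### Proof of Theorem 4

Apply the chain rule for divergence in reverse time, and then Lemma 1 and the convexity of $D$:
$$I(\mathcal F_m;e_{m+h},\dots,e_N)=\sum_{n=m+h}^N\mathbb ED\bigl(\mathbb P(e_n=1\mid\mathcal F_m,e_{n+1},\dots,e_N)\bigr)\le\sum_{n=m+h}^N\mathbb ED(\theta_{m,n}).$$
Letting $N\to\infty$ and writing $\Delta_j:=\theta_{m,m+j}-\delta$, we obtain
$$I_{m,h}\le\sum_{j\ge h}\mathbb ED(\delta+\Delta_j).\tag{5}$$
By item 3 of Lemma 1,
$$\sum_{j\ge h}\frac{\mathbb E\Delta_j^2}v\le\sum_{j\ge h}\frac m{j(m+j-1)}\le\sum_{j\ge h}\left(\frac m{j(m+j)}+\frac1{j^2}\right)\le\ln\left(1+\frac mh\right)+\frac3h.\tag{6}$$
The second bound of the theorem follows, since $D(\delta+x)\le x^2/v$.

For the first bound, the inequality $(1+t)\ln(1+t)-t\le t^2/2+|t|^3/2$, valid for $t\ge-1$, gives
$$D(\delta+x)\le\frac{x^2}{2v}+\frac{|x|^3}{2v^2}.$$
The fourth central moment of a binomial variable with $j$ trials is at most $j^2$. Item 4 of Lemma 1 therefore gives $\mathbb E|\Delta_j|^3\le j^{-3/2}$, and these terms sum over $j\ge h$ to at most $3/\sqrt h$. Together with (5) and (6), this yields
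$$I_{m,h}\le\frac12\ln\left(1+\frac mh\right)+\frac3{2h}+\frac3{2v^2\sqrt h}.$$
As $v\le1/4$, the last two terms add up to at most $2/(v^2\sqrt h)$.

### Proof of Theorem 5

We reconstruct the number of 1s in the training set from the later errors. Let $Y_n:=y_1+\dots+y_n$ and $\bar y_n:=Y_n/n$, and write $\mathrm H$ for entropy. We use three standard facts (see [3] for the maximum-entropy bounds behind B and C).

A. $\mathrm H(Y_m)=\frac12\ln(2\pi evm)+o(1)$.

B. If an integer variable can be estimated from an observation with mean squared error $\sigma^2$, its conditional entropy is at most $\frac12\ln(2\pi e(\sigma^2+1/12))$.

C. Integer variables with uniformly bounded first absolute moments have uniformly bounded entropies.

**Part 1.** Since $\bar y_{n-1}-\bar y_n=-(y_n-\bar y_n)/(n-1)$ and $\bar y_n\to\delta$,
$$\bar y_N=\delta-\sum_{n>N}\frac{y_n-\bar y_n}{n-1}.$$
Estimate this by
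$$R_N:=\delta-\sum_{n>N}\frac{e_n-\delta}{n-1}.$$
Both series converge in $L^2$. From (1),
$$\mathbb P\{e_n\ne y_n\}=\mathbb E|\bar y_n-\delta|\le\frac1{2\sqrt n}.\tag{7}$$
The variable $(y_n-e_n)-(\bar y_n-\delta)$ has conditional mean zero given $\mathcal H_{0,n}$, and its counterparts for later trials are $\mathcal H_{0,n}$-measurable. These variables are therefore orthogonal, and their second moments are bounded by (7). Hence
$$\mathbb E(\bar y_N-R_N)^2\le\frac12\sum_{k\ge N}k^{-5/2}\le N^{-3/2}.\tag{8}$$

Take $N:=m+h-1$. The variable $Y_m-m\bar y_N$ has variance $vm(N-m)/N$ and conditional mean zero given $\mathcal H_{0,N}$. It is thus orthogonal to $\bar y_N-R_N$, and
$$\sigma^2:=\mathbb E(Y_m-mR_N)^2\le\frac{vmh}{m+h}+m^2N^{-3/2}.$$
By facts A and B,
$$I_{m,h}\ge\frac12\ln\frac{vm}{\sigma^2+1/12}-o(1).$$
If $h/\sqrt m\to\infty$, the denominator is at most $(1+o(1))vmh/(m+h)$, which matches Theorem 4. If $h=1$, the denominator is $O(\sqrt m)$.

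**Part 2.** The estimate above locates $Y_m$ only to within about $m^{1/4}$. We use the first $\lceil\sqrt m\rceil$ errors to supply the missing digits. Put
$$\beta_i:=2y_i-1,\quad S_n:=\sum_{i\le n}\beta_i,\quad L:=\lfloor m^{1/4}/\ln m\rfloor,\quad N:=m+\lceil\sqrt m\rceil.$$
For an integer $s=kL+r$ with $0\le r<L$, let $\chi(s):=(-1)^k$. Let $\varphi(s):=r$ for even $k$ and $\varphi(s):=L-1-r$ for odd $k$. Writing $\Pi$ for truncation to $[0,L-1]$, we have
$$\varphi(S_{n-1})=\Pi\bigl(\varphi(S_n)-\chi(S_n)\beta_n\bigr).\tag{9}$$
Use $\alpha_{n,i}:=\chi(S_n)\beta_i$ for $m<n\le N$, and $\alpha_{n,i}:=y_i$ at all other trials.

The integer $S_m$ is determined by $\lfloor S_m/L\rfloor$ and $\varphi(S_m)$. We bound the conditional entropy of each given $\mathbf e:=(e_{m+1},e_{m+2},\dots)$.

Inequality (8) involves only trials after $N$, so it still holds. Since $\mathbb E(S_N-S_m)^2=N-m$, the variable $N(2R_N-1)$ estimates $S_m$ with mean squared error $O(\sqrt m)$. Hence $\lfloor S_m/L\rfloor$ can be estimated with mean squared error $O(\ln^2m)$, and by fact B,
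$$\mathrm H(\lfloor S_m/L\rfloor\mid\mathbf e)\le\ln\ln m+O(1).$$

Next let $\gamma_n:=2e_n-1$; these are independent fair signs. As in (7), $\mathbb P\{\gamma_n\ne\chi(S_n)\beta_n\}\le1/(2\sqrt m)$ for $m<n\le N$. The expected number of such mismatches is therefore at most 1.

Run the recursion $U_{n-1}:=\Pi(U_n-\gamma_n)$ from $U_N:=0$ down to $U_m$. Had it been started from $\varphi(S_N)$, then by (9) its final distance from $\varphi(S_m)$ would be at most twice the number of mismatches, because $\Pi$ does not increase distances.

The starting point rarely matters. The recursion is monotone in it. If the $\gamma_n$ sum to at most $-L$ over some stretch of trials, the lowest trajectory reaches $L-1$ during that stretch, and all trajectories merge. There are at least $\lfloor\ln^2m\rfloor$ disjoint stretches of length $L^2$. By the central limit theorem, for large $m$ each has such a sum with probability at least $1/10$, independently of the others. Therefore
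$$\mathbb E|U_m-\varphi(S_m)|\le2+L\cdot0.9^{\lfloor\ln^2m\rfloor}=O(1),$$
and $\mathrm H(\varphi(S_m)\mid\mathbf e)=O(1)$ by fact C. Finally, by fact A,
$$I_{m,1}\ge\mathrm H(S_m)-\mathrm H(S_m\mid\mathbf e)\ge\frac12\ln m-\ln\ln m-O(1).\qquad∎$$
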